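# Homogenization of monotone parabolic systems in arbitrarily moving domains, convergence at fixed times, and applications to optimal design

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvo-Jurado and Casado-Díaz proved that solutions of linear scalar parabolic Dirichlet problems, with varying coefficients and varying cylindrical domains, converge along a subsequence strongly in $L^2$ at each time. We treat uniformly Lipschitz and strongly monotone systems on arbitrary open subsets of a bounded space-time cylinder. On general open sets the solutions are defined by exhaustion. A subsequence converges to the unique solution of a local system containing a space-time measure. The convergence in $L^2$ is uniform on compact sets of times which avoid a countable set, and it can fail on that set. For cylindrical domains it is uniform on the whole time interval. We deduce existence for relaxed design problems with lower semicontinuous costs, in which both the material and the shape depend on time.

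## 1. Introduction

Our subject is the limit of parabolic Dirichlet problems whose operators vary and whose domains both vary and move. Given a bounded open set $\Omega\subset\mathbb R^N$, open sets $O_n\subset Q=\Omega\times(0,T)$, and $f\in L^2(0,T;H^{-1}(\Omega)^M)$, we consider
$$\partial_ty_n-\operatorname{div}a_n(x,t,\nabla y_n)=f\ \text{ in }O_n,\qquad y_n=0\ \text{ initially and outside }O_n.\tag{1.1}$$
The maps $a_n(x,t,\cdot)$ vanish at zero and are uniformly Lipschitz and strongly monotone. Nothing is assumed about the $O_n$, in space or in time. The solution is defined by exhaustion, and we prove that the choice of exhaustion does not matter.

For elliptic problems, a zero-order term appears in the limit [7–9]. This remains true for systems and for varying operators [3,6,11]. The corresponding parabolic results concern cylinders $O_n=\Omega_n\times(0,T)$. Monotone systems with time-independent coefficients are treated in [4]. For linear scalar equations with time-dependent coefficients, the new term is $F(x,t)y\,\mu$, with $\mu$ a measure on $\Omega$. Calvo-Jurado and Casado-Díaz [5] proved in that setting that $y_n(t)\to y(t)$ in $L^2(\Omega)$ for each $t$, and applied this to optimal design. Uniform convergence in time is known under Mosco convergence of the domains [17], where no new term appears. Moving periodic microstructures have been studied through changes of variables, as in [12]. We know of no homogenization theorem for systems in arbitrarily moving domains.

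We show that the limit of (1.1) has the form
$$\partial_ty-\operatorname{div}a(x,t,\nabla y)+F\Big(x,t,\frac{y^++y^-}2\Big)\mu=f\ \text{ in }D,\qquad y=0\ \text{ outside }D.\tag{1.2}$$
Here $a$ is the H-limit of $a_n$. The set $D$ and the space-time measure $\mu$ depend only on the domains, and $F$ satisfies the same structure condition as the $a_n$. The solution can jump in time, and $y^\pm$ are its one-sided traces. Problem (1.2) has a unique solution and belongs to a class which is compact for homogenization. Moreover $y_n(t)\to y(t)$ in $L^2$, uniformly on compact sets of continuity times of $y$. At a jump time, strong convergence can fail for every subsequence.

No maximum principle is available for (1.1). We use instead a family of quadratic inequalities which couple the system with the heat equation on the same domain. They are stable under homogenization, and they force the new term to be local.

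Several tools come from earlier work. Encoding the geometry by the solution with right-hand side $1$ is an idea of Dal Maso and Garroni [8], and elliptic systems are compared with that solution in [3,6]. Our truncation argument adapts [1,10]. Piecewise cylindrical approximations are used in [2]. The calculus of Section 2 is modelled on Vol'pert's chain rule [20] and uses arguments from [14,16]; see [15] for a related result on diffuse measures.

## 2. Notations and preliminary results

We take $N,M\ge1$ and write $z=(x,t)$ and $\mathcal V=L^2(0,T;H_0^1(\Omega)^M)$. Functions on $Q$ are extended by zero to $\mathbb R^{N+1}$, also for $t>T$.

**Definition 2.1.** For $k\ge4$, $\mathcal M_k$ is the set of maps $b$ of a Euclidean space into itself such that $b(0)=0$ and
$$|b(\xi)-b(\xi')+\xi-\xi'|^2\le k\,(b(\xi)-b(\xi'))\cdot(\xi-\xi').\tag{2.1}$$
A *field* is a Borel map $b(z,\xi)$ with $b(z,\cdot)\in\mathcal M_k$ for all $z$. We usually omit $z$.

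Such maps are $k$-Lipschitz and $k^{-1}$-strongly monotone. Conversely, a $\beta$-Lipschitz, $\alpha$-strongly monotone map satisfies (2.1) with $k=(1+\beta)^2/\alpha$.

Fields $a_n$ on $\mathbb R^{M\times N}$ *H-converge* to $a$ if, for every $f\in\mathcal V'$, the solutions of (1.1) with $O_n=Q$ and their fluxes converge weakly to those associated with $a$. The limit is unique a.e., since every element of $C_c^\infty(Q)^M$ solves the limit problem for some $f$.

**Remark 2.2.** Suppose that countably many Borel pairs $(\xi_i(z),\tau_i(z))$, among them $(0,0)$, satisfy (2.1) two by two, a.e. for some measure. Then $\tau_i=b(\xi_i)$ a.e. for some field $b$. Indeed, (2.1) says that $b-c\,\mathrm{id}$ is $\sqrt{c^2-1}$-Lipschitz, where $c=k/2-1$. Kirszbraun's theorem gives an extension at each $z$, and we make a measurable selection in the compact metric space $\mathcal M_k$. If the pairs form a $\mathbb Q$-vector space, $b$ can be taken linear: extend $b-c\,\mathrm{id}$ by zero on the orthogonal complement of the $\xi_i(z)$.

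### Traces and a chain rule

Let $Q_r(z)$ be the ball for the metric $d(z,z')=\max(|x-x'|,|t-t'|^{1/2})$, and let $Q_r^\pm(z)$ be its future and past halves. The *traces* of $V$ at $z$ are defined by
$$r^{-N-2}\int_{Q_r^\pm(z)}|V-V^\pm(z)|\to0\quad(r\to0).$$
We put
$$[V]=V^+-V^-,\quad \hat V=\tfrac12(V^++V^-),\quad J_V=\{[V]\ne0\},\quad \overline{\Phi'}(V)=\int_0^1\Phi'(V^-+s[V])\,ds.$$

Let $\mathcal H$ be the $N$-dimensional Hausdorff measure for $d$, normalized to equal $dx$ on time slices. For a finite measure $\lambda\ge0$, put $\theta_\lambda(z)=\limsup_{r\to0}r^{-N}\lambda(Q_r(z))$. By [13, 2.10.19], for Borel sets $B$,
$$\mathcal H(B\cap\{\theta_\lambda>\delta\})\le C\lambda(B)/\delta,\qquad \lambda\ll\mathcal H\ \text{ on }\{\theta_\lambda<\infty\}.\tag{2.2}$$

Let $H=\partial_t-\Delta$ and let $\Gamma$ be the heat kernel, equal to zero for $t\le0$. "Polar" refers to $H$, and "q.e." means outside a polar set. We use the following classical facts [19,21].

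- **(P1)** Polar sets form a $\sigma$-ideal, invariant under time reversal. Each lies in a Borel polar set of Lebesgue measure zero. If $\lambda\ge0$ is finite, then $\Gamma*\lambda<\infty$ q.e.
- **(P2)** $\mathcal H$-null sets are polar. Polar subsets of a time slice are $\mathcal H$-null.
- **(P3)** If $E$ is compact and polar, there are smooth $\gamma_n\ge0$, with supports shrinking to $E$ and $\int\gamma_n\to0$, whose adjoint heat potentials lie in $[0,1]$ and equal $1$ on $E$. These are mollified equilibrium measures of neighborhoods of $E$.

A set is *flat* if $|t-t'|\le|x-x'|^2$ for any two of its points. The projection on $\mathbb R^N$ is an isometry on such a set. A Borel set is *$\sigma$-flat* if it is covered by countably many flat sets and a polar set. Identities involving traces are understood after removing a suitable Borel polar set, which is also removed from $\mathcal H$.

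A *pair* $(V,S)$ consists of compactly supported $V\in L^2(\mathbb R;H^1(\mathbb R^N)^p)$ and $S\in L^2(\mathbb R^{N+1})^{p\times N}$. We call $S$ the flux, and set
$$\mathcal L_\Phi(V)=\partial_t\Phi(V)-\operatorname{div}(\Phi'(V)S)+\Phi''(V)S:\nabla V.$$
For smooth pairs this equals $\Phi'(V)\cdot(\partial_tV-\operatorname{div}S)$. Hence, if $\Phi'$ and $\Phi''$ are bounded and $O$ is open, mollification gives
$$|\mathcal L_\Phi(V)|(O)\le\|\Phi'\|_\infty\,|\partial_tV-\operatorname{div}S|(O).\tag{2.3}$$

**Proposition 2.3.** *Let $(V,S)$ be a pair for which $m=\partial_tV-\operatorname{div}S$ is a finite measure. Then $V^\pm$ exist q.e. and $J_V$ is $\sigma$-flat. If $V$ is bounded, then $m$ vanishes on polar sets, $m=[V]\mathcal H$ on $\sigma$-flat sets, and*
$$\mathcal L_\Phi(V)=\overline{\Phi'}(V)\cdot m\qquad\forall\,\Phi\in C^2(\mathbb R^p).$$

**Proof.** In the first two steps, $m$ is any finite measure with compact support, and $\lambda=|m|$.

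*Step 1: blow-up of $m$.* Let $E$ be the set where $\theta_\lambda(z)<\infty$ and $\int\Gamma(x-x',|t-t'|)\,d\lambda(z')<\infty$. Its complement is polar. Put $X_c(z)=\{|x'-x|<c|t'-t|^{1/2}\}$. On $X_c(z)\cap Q_r(z)$ the kernel is at least a constant times $r^{-N}$, so
$$\lambda(X_c(z)\cap Q_r(z))=o(r^N)\qquad(z\in E,\ c>0).\tag{2.4}$$

We claim that $E\cap\{\theta_\lambda>0\}$ is $\sigma$-flat, following the covering argument of [14, Lemma 3.9]. If not, (2.2), exhaustion and Egorov's theorem give a compact subset $A$ with $\lambda(A)>0$ which meets each flat set in a $\lambda$-null set, and on which (2.4) holds uniformly for $c=6$. For $z\in A'=A\cap Q_r(z_0)$ put
$$h(z)=\sup\{|t'-t|^{1/2}:z'\in A'\cap X_1(z)\}\le2r,\qquad\sup\emptyset=0.$$
The set $\{h=0\}$ is flat, hence null. If $h=h(z)>0$, choose $z^*\in A'\cap X_1(z)$ with $|t^*-t|>h^2/4$. A point $z'\in A'$ with $|x'-x|<h$ satisfies $|t'-t|\le h^2$ and $|x'-x^*|<2h$, and one of $|t'-t|$, $|t'-t^*|$ exceeds $h^2/8$. Thus $z'$ lies in $X_6(z)\cap Q_{2h}(z)$ or in $X_6(z^*)\cap Q_{2h}(z^*)$. These points $z'$ therefore have measure $o(1)h^N$, uniformly as $r\to0$.

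The Vitali covering lemma for the balls $B(x,h(z)/5)\subset\mathbb R^N$ now gives $\lambda(A')=o(r^N)$. By (2.2), $\lambda\llcorner A^c$ has density zero $\mathcal H$-a.e. on $A$. Since $\theta_\lambda>0$ on $A$, we get $\mathcal H(A)=0$, and then $\lambda(A)=0$. This contradiction proves the claim.

Let $m_{z,r}$ be the image of $r^{-N}m$ under the dilation taking $Q_r(z)$ to $Q_1(0)$, and let $A$ be any compact flat set. For $\mathcal H$-a.e. $z\in A\cap E$, the measure $\lambda\llcorner A^c$ has density zero at $z$, and $x$ is a Lebesgue point of the projection of $m\llcorner A$. By (2.4), the blow-ups concentrate on $\{t=0\}$. With the claim, we obtain
$$m_{z,r}\rightharpoonup j(z)\,dx\otimes\delta_0\quad\text{for q.e. }z.$$
Here $j=0$ outside a $\sigma$-flat set, and on each flat set $j$ is the $\mathcal H$-density of $m$.

*Step 2: traces of $\Gamma*m$.* Fix such a point $z\in E$ and $R>2$. Split $m$ with a cut-off equal to $1$ on $Q_{Rr}(z)$ and supported in $Q_{2Rr}(z)$. Since $\Gamma\in L^1_{loc}$, the rescaled potential of the near part converges in $L^1(Q_1(0))$ as $r\to0$. Its limit tends to $j(z)1_{\{t>0\}}$ as $R\to\infty$. The oscillation on $Q_r(z)$ of the potential of the far part is at most
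$$Cr\int_{d(z,z')\ge Rr}d(z,z')^{-N-1}d\lambda(z')\le C(z)/R,$$
and its value at $z$ tends to $\Gamma*m(z)$. Hence
$$(\Gamma*m)^-=\Gamma*m,\qquad[\Gamma*m]=j\quad\text{q.e.}\tag{2.5}$$

*Step 3: the remainder.* We have $V=\Gamma*m+b$, where $b=\Gamma*\operatorname{div}G$ and $G=S-\nabla V$. Write $G=\sum G_i$, with $G_i$ smooth, supported in a fixed compact set, and $\sum i\|G_i\|_2<\infty$. Put $b_i=\Gamma*\operatorname{div}G_i$.

As in [16], solve $Hv=n(\pm b_i-v)_+$ with zero initial value on a large bounded time strip. Testing with $v\mp b_i$ and letting $n\to\infty$, we obtain $v_i\ge|b_i|$ with $Hv_i\ge0$ and $\|v_i\|_2\le C\|G_i\|_2$. The function $W=\sum iv_i$ is locally the potential of a measure plus a smooth function, so it has finite traces q.e. Since $|b-\sum_{i<n}b_i|\le W/n$, q.e. point is a Lebesgue point of $b$. This proves the first assertion, with $[V]=j$.

*Step 4: bounded $V$.* Let $E'$ be compact and polar, and let $\varphi_n$ be the potentials in (P3). Then $\varphi_n\to1_{E'}$ and $\int|\nabla\varphi_n|^2\le\int\gamma_n\to0$. Therefore
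$$m(E')=\lim\int\big(V\gamma_n+(S-\nabla V)\nabla\varphi_n\big)dz=0.$$
By (P2), $m\ll\mathcal H$, so $m=[V]\mathcal H$ on flat sets.

Finally, let $\rho_r$ be an even parabolic mollifier. For a test function $\varphi$,
$$\langle\mathcal L_\Phi(V),\varphi\rangle=\lim_{r\to0}\int\big(\varphi\,\Phi'(V*\rho_r)\big)*\rho_r\cdot dm.$$
Put $R(s)=\int_{\{t<s\}}\rho_1$. Where the traces exist, the integrand tends to $\varphi\int\Phi'(V^-+R(s)[V])R'(s)\,ds=\varphi\,\overline{\Phi'}(V)$. Dominated convergence ends the proof. $\square$

We shall use this result through compositions. Let $(Z,\Sigma)$ be a pair, and let $P$ be smooth with $P(0)=0$ and $P',P''$ bounded. Suppose that $P(Z)$ is bounded and $\mathcal L_P(Z)$ is a finite measure. Proposition 2.3 for the pair $(P(Z),P'(Z)\Sigma)$ gives
$$\mathcal L_{\Phi\circ P}(Z)=\overline{\Phi'}(P(Z))\cdot\mathcal L_P(Z),\qquad \mathcal L_P(Z)=[P(Z)]\mathcal H\ \text{ on }\sigma\text{-flat sets}.\tag{2.6}$$

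Let $\mathcal T$ be the set of smooth $\Phi$ with $\Phi(0)=0$, $\Phi'(0)=0$ and $\Phi''$ bounded. Fix $\chi_0\in C_c^\infty$, with $0\le\chi_0\le1$ and $\chi_0=1$ near $0$. For $\Phi\in\mathcal T$ set
$$\Phi_n(s)=(\chi_0(s/n)-\chi_0(ns))\Phi(s).\tag{2.7}$$
These functions lie in $C_c^\infty(\mathbb R^p\setminus\{0\})$ and have uniformly bounded Hessians. Since $\nabla Z=0$ a.e. on $\{Z=0\}$, we have $\mathcal L_{\Phi_n}(Z)\to\mathcal L_\Phi(Z)$ in $\mathcal D'$. Where traces exist, $\overline{\Phi_n'}(Z)\to\overline{\Phi'}(Z)$, with the bound $C(|Z^+|+|Z^-|)$. We also put $I_\delta(s)=(1-\chi_0(s/\delta))s$. Its components are in $\mathcal T$, and $|I_\delta(s)-s|\le C\delta$.

**Lemma 2.4.** *Suppose that a pair satisfies $|\mathcal L_\Phi(Z)|(\mathbb R^{N+1})\le C\|\Phi''\|_\infty$ for all $\Phi\in\mathcal T$. Then $Z^\pm$ exist q.e., and there is a $\sigma$-finite vector measure $\Lambda$ such that $\mathcal L_\Phi(Z)=\overline{\Phi'}(Z)\cdot\Lambda$ for all $\Phi\in\mathcal T$.*

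**Proof.** Apply Proposition 2.3 to $I_\delta(Z)$ and let $\delta\to0$. This shows that $Z^\pm$ exist q.e. and that $J_Z$ is $\sigma$-flat.

Let $P_l$ be a smooth radial truncation, with nondecreasing profile, which vanishes near zero, is the identity on $A_l=\{1/l<|s|<l\}$, and has constant modulus near infinity. For $\Phi\in C_c^\infty(A_l)$ we have $\Phi\circ P_l=\Phi$. By (2.6), $\mathcal L_\Phi(Z)$ equals $\overline{\Phi'}(Z)\cdot[Z]\mathcal H$ on $J_Z$, and $\Phi'(\hat Z)\cdot\mathcal L_{P_l}(Z)$ elsewhere. As $\Phi$ is arbitrary, the restrictions of $\mathcal L_{P_l}(Z)$ to $\{\hat Z\in A_l\}\setminus J_Z$ are consistent. Together with $[Z]\mathcal H\llcorner J_Z$ they define $\Lambda$, and the formula holds on $C_c^\infty(\mathbb R^p\setminus\{0\})$.

The Jacobian of $s\mapsto|s|s$ is symmetric and at least $|s|I$. Cutting this map off as in (2.7) and using Fatou's lemma, we get $\int(|Z^+|+|Z^-|)\,d|\Lambda|<\infty$. Then (2.7) extends the formula to $\mathcal T$. $\square$

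### Relaxed shapes

Let
$$\mathcal K=\{w\in L^2(0,T;H^1_0(\Omega)):\ w\ge0,\ Hw\le1\text{ in }\mathcal D'(\mathbb R^{N+1})\}.$$
For $w\in\mathcal K$, $\nu=1-Hw$ is a nonnegative Radon measure, and $w\le\Gamma*1_{\overline Q}\le T$. A fixed test function gives $\nu(\overline Q)\le C$, and Proposition 2.3 gives
$$\int|\nabla w|^2dz+\int\hat w\,d\nu=\int w\,dz.$$
A family bounded in $L^2(H^1_0)\cap L^\infty(L^2)$, whose time derivatives are bounded in $L^2(H^{-1})$ plus finite measures, is relatively compact in $L^2$ [18]. Hence $\mathcal K$ is compact in $L^2(Q)$.

We associate with $w$
$$D=\{\hat w>0\},\qquad \mu=\hat w^{-1}\nu\llcorner D,\qquad\mathcal N_w=\{t:\mu(\mathbb R^N\times\{t\})>0\}.$$
The measure $\mu$ is $\sigma$-finite and vanishes on polar sets. In particular $\mathcal N_w$ is countable. By Proposition 2.3, $w^+\le w^-$ q.e., and
$$\mu=j_w\mathcal H\ \text{ on }\sigma\text{-flat subsets of }D,\qquad j_w=(w^--w^+)/\hat w\in[0,2].\tag{2.8}$$

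## 3. Homogenization results

A *design* is a triple $(a,F,w)$, where $a$ and $F$ are fields on $\mathbb R^{M\times N}$ and $\mathbb R^M$, and $w\in\mathcal K$. Unless another decomposition is specified, we write $f\in\mathcal V'$ as $\operatorname{div}g$, with $g\in L^2(Q)^{M\times N}$ depending linearly and continuously on $f$. Let $\mathcal T_0$ consist of the smooth functions $\Phi(w,y)$ which are bounded with their first two derivatives and vanish for $w\le\delta$, for some $\delta>0$.

**Definition 3.1.** A function $y\in\mathcal V$ *solves* (1.2) if $y^\pm$ exist q.e., $\hat y\in L^2_\mu$, the function $U=(w,y)$ with flux $(\nabla w,a(\nabla y)+g)$ satisfies
$$\mathcal L_\Phi(U)=\overline{\Phi'}(U)\cdot\big(1_Ddz-\hat w\mu,\,-F(\hat y)\mu\big)\qquad\forall\,\Phi\in\mathcal T_0,\tag{3.1}$$
and
$$h_\varepsilon(y,w):=\int_{\{w<\varepsilon\}}\Big(|\nabla y|^2+\frac{|y|^2}\varepsilon+\frac{|y|^2|\nabla w|^2}{\varepsilon^2}\Big)dz\to0\quad(\varepsilon\to0).\tag{3.2}$$

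Equation (3.1) is the renormalized form of the system in $D$, and it does not depend on the choice of $g$. Condition (3.2) expresses the initial and Dirichlet conditions. It implies $y=0$ a.e. outside $D$.

**Definition 3.2.** $\mathcal R_k$ is the set of designs such that, for every $f$, problem (1.2) has a solution satisfying
$$h_\varepsilon(y,w)\le48k^3(T+1)\big(\|g\|_2^2+\varepsilon^{1/k}\|f_0\|_2^2\big)\tag{3.3}$$
for all $0<\varepsilon\le1$ and all decompositions $f=f_0+\operatorname{div}g$ with $f_0,g\in L^2(Q)$.

Since $g$ can be taken arbitrarily small, (3.3) implies (3.2).

This class contains the usual variational problems. Take $0=t_0<\dots<t_l=T$ and nonnegative Borel measures $m_i$ on $\Omega$, possibly infinite, which vanish on sets of zero elliptic capacity. Put $V_i=H_0^1(\Omega)\cap L^2_{m_i}$. The closure of $V_i$ in $L^2(\Omega)$ is invariant under multiplication by bounded functions, so it is $L^2(E_i)$ for some set $E_i$. The *step problem* asks for $y\in L^2(t_{i-1},t_i;V_i^M)$ such that
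$$\langle\partial_ty,v\rangle+\int_\Omega a(\nabla y):\nabla v\,dx+\int_\Omega F(y)\cdot v\,dm_i=\langle f,v\rangle\quad\forall v\in V_i^M,\tag{3.4}$$
with $y(t_{i-1}+)=1_{E_i}y(t_{i-1}-)$ and $y(0-)=0$. It has a unique solution by the theory of monotone operators.

The case $l=1$ includes the problems of [5]. The choice $V_i=H^1_0(\Omega_i)$, obtained from measures with values $0$ and $\infty$ [9], gives the Dirichlet problem in the *step domain* $\bigcup_i\Omega_i\times(t_{i-1},t_i]$.

**Proposition 3.3.** *Let $w$ solve the scalar step problem with the same measures, $a=F=\mathrm{id}$ and $f=1$. Redefine $F=\mathrm{id}$ at the times $t_i$. Then $(a,F,w)\in\mathcal R_k$, and the solution of (3.4) solves (1.2).*

Our main result is the following.

**Theorem 3.4.** *For any design, (1.2) has at most one solution. A solution has strong one-sided limits $y(t\pm)$ in $L^2(\Omega)^M$ at every time, and they coincide for $t\notin\mathcal N_w$.*

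*Every sequence $(a_n,F_n,w_n)\in\mathcal R_k$ has a subsequence for which there is $(a,F,w)\in\mathcal R_k$ with the following properties.*

1. *$w_n\to w$ in $L^2(Q)$, and $a_n$ H-converges to $a$.*
2. *For every $f\in\mathcal V'$, the solutions satisfy $y_n\to y$ weakly in $\mathcal V$ and strongly in $L^2(Q)^M$, and $a_n(\nabla y_n)\rightharpoonup a(\nabla y)$ in $L^2$.*
3. *For every compact set $I$ of continuity times of $y$, in particular for every compact $I\subset\mathbb R\setminus\mathcal N_w$,*
$$\sup_{t\in I}\|y_n(t\pm)-y(t)\|_{L^2(\Omega)}\to0.$$

*If $a_n$ and $F_n$ are linear, then $a$ and $F$ can be taken linear.*

The next statement gives the meaning of (1.1) and shows that the theorem applies to it.

**Proposition 3.5.** *Let $O\subset Q$ be open and let $a$ be a field. Let $O^n\Subset O$ be step domains which eventually contain each compact subset of $O$, and let $w_n$ be the associated functions. Then $w_n$ converges to some $w_O$ depending only on $O$. The design $(a,\mathrm{id},w_O)$ belongs to $\mathcal R_k$, and the whole sequence $(a,\mathrm{id},w_n)$ converges to it as in Theorem 3.4.*

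By property 2, the limit solution satisfies the system in $\mathcal D'(O)$ and vanishes a.e. outside $O$. We call it the solution of the Dirichlet problem in $O$.

**Corollary 3.6.** *For any sequence of problems (3.4) with $l=1$ and fixed $k$ and $f$, the solutions are relatively compact in $C([0,T];L^2(\Omega)^M)$. In particular, the convergence in [5, Proposition 3.2] is uniform in time.*

**Remark 3.7.** The exceptional times are necessary. Take $M=1$, $a=\mathrm{id}$, $f=1$ and $t_*\in(0,T)$, and let $v$ be the solution in $Q$. Use the section $\Omega_n=\Omega\cap\{\sin nx_1>0\}$ for $|t-t_*|<\delta_n$, and $\Omega$ at other times. By strong continuity of the heat semigroup in $\Omega_n$, we can choose $\delta_n\to0$ so that $\|y_n(t)-1_{\Omega_n}v(t_*)\|_2\le1/n$ on this interval. Then
$$y_n(t_*)\rightharpoonup\tfrac12v(t_*),\qquad\|y_n(t_*)\|_2^2\to\tfrac12\|v(t_*)\|_2^2,$$
so no subsequence converges strongly at $t_*$. The limit satisfies $y(t_*+)=\frac12y(t_*-)$, and $\mu=\frac23dx\otimes\delta_{t_*}$ in $Q$.

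**Proof of Proposition 3.3.** Let $m=m_i\otimes dt$ on the $i$-th interval, and use quasi-continuous representatives in $x$. For $\Phi\in\mathcal T$, the usual variational chain rule gives
$$\mathcal L_\Phi(U)=\partial_w\Phi(U)\,dz-\Phi'(U)\cdot(w,F(y))\,m+\sum_i\big(\Phi(U(t_i+))-\Phi(U(t_i-))\big)dx\otimes\delta_{t_i}.\tag{3.5}$$
We have $w\ge0$, and convex approximations of $\Phi=w_+$ show that $w\in\mathcal K$. By Lemma 2.4, $U^\pm$ exist q.e.

Take $\Phi=w^2$ and compare with Proposition 2.3. Off the slices $t=t_i$ we get $w^2m=\hat w^2\mu$, so this measure vanishes on polar sets. The averages of $U$ over $Q_r^\pm$ converge to $U$ in $L^2(H^1)$. Along a subsequence they converge, for a.e. $t$, outside a set of zero elliptic capacity. Hence, off the slices, $U^\pm=U$ a.e. for $w^2m$, and $\mu=m\llcorner\{w>0\}$.

On a slice, $U^\pm=U(t_i\pm)$ a.e. At a.e. point of the slice which lies in $D$, either $U^+=U^-$ and $j_w=0$, or $U^+=0$ and $j_w=2$. In both cases $[U]=-j_w\hat U$. Thus (3.5) gives (3.1).

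To prove (3.3), use the flux $\sigma=a(\nabla y)+g$, which adds $\partial_y\Phi\cdot f_0\,dz$ to (3.5). Set
$$\kappa=1/k,\quad\varrho=w+\varepsilon,\quad\psi=(\varepsilon/\varrho)^\kappa,\quad X=|y||\nabla w|/\varrho.$$
Integrate (3.5) with $\Phi=\psi\beta_R(y)$, where $\beta_R=\chi_0(y/R)^2|y|^2$. The jump terms are nonpositive. Since $|\beta_R'|^2\le C\beta_R$ and $|\beta_R''|\le C$, Young's inequality bounds $\int\psi''\beta_R|\nabla w|^2$ independently of $R$. So $X\in L^2$, and we can let $R\to\infty$. The term in $m$ has a favorable sign, because $2F(y)\cdot y\ge\kappa|y|^2w/\varrho$. We obtain
$$\int\psi\Big(2\sigma:\nabla y-\frac{2\kappa}\varrho\,y\cdot(\sigma+\nabla y)\nabla w+\kappa(\kappa+1)X^2+\frac{\kappa|y|^2}\varrho\Big)\le2\int\psi f_0\cdot y.$$
By (2.1), $2\kappa|a(\nabla y)+\nabla y|X\le a(\nabla y):\nabla y+\kappa X^2$. Young's inequality for the data then gives
$$\frac12\int\psi\Big(\kappa|\nabla y|^2+\kappa^2X^2+\frac{\kappa|y|^2}\varrho\Big)\le(2k+2)\|g\|_2^2+2k\int\psi\varrho|f_0|^2.$$
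The left side is at least $h_\varepsilon/(16k^2)$, and $\psi\varrho\le(T+1)\varepsilon^\kappa$. $\square$

The proof of Theorem 3.4 needs three lemmas. The first extends (3.1) across the boundary of $D$, for two solutions at once.

**Lemma 3.8.** *Let $y,y'$ solve (1.2) for the same design, with data $f,f'$. Put*
$$Z=(w,y,y'),\qquad\Lambda=(1_Ddz-\hat w\mu,\,-F(\hat y)\mu,\,-F(\hat y')\mu).$$
*Then $\mathcal L_\Phi(Z)=\overline{\Phi'}(Z)\cdot\Lambda$ for all $\Phi\in\mathcal T$. Moreover, $\mu$-a.e.,*
$$[y]=-j_wF(\hat y),\qquad y^+=0\ \text{ on }\{w^+=0\}.\tag{3.6}$$

**Proof.** Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $(-\infty,\frac12]$ and $\eta=1$ on $[1,\infty)$. Put $\eta_\delta=\eta(w/\delta)$. Let $\pi_R$ be a smooth radial truncation, with nondecreasing profile, equal to the identity on $B_R$ and of constant modulus near infinity. Define
$$P(w,y,y')=(w,\ \eta_\delta\pi_R(y),\ \eta_\delta\pi_R(y')).\tag{3.7}$$
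This map is the identity on $\{w>\delta,\ |y|,|y'|<R\}$ and sends the complement of that set into itself. By (3.1), $\mathcal L_P(Z)$ is a finite measure, equal to $\overline{P'}(Z)\Lambda$ on $D$.

Countably many maps $P$ detect all the jumps of $Z$ in $D$, so $J=J_Z\cap D$ is $\sigma$-flat. At each point of $J$, the triangular matrix $\overline{P'}(Z)$ is invertible for small $\delta$ and large $R$. Hence (2.6) gives $\Lambda=[Z]\mathcal H$ on $J$. With (2.8), this proves the first part of (3.6), and therefore
$$|Z^\pm|\le C|\hat Z|\quad\mu\text{-a.e.}\tag{3.8}$$
If $\Phi$ has compact support in $\{w>0\}$, then $\Phi=\Phi\circ P$ for some $P$, and the chain rule follows from (2.6).

Now let $\Phi\in C_c^\infty(\mathbb R^{1+2M}\setminus\{0\})$, and apply this to $\eta_\varepsilon\Phi$. We have $|\Phi|\le C|Z|^2$, $|\Phi'|\le C|Z|$ and $h_\varepsilon(Z,w)\to0$. So every Lebesgue integral containing a derivative of $\eta_\varepsilon$ tends to zero, and $\mathcal L_{\eta_\varepsilon\Phi}(Z)\to\mathcal L_\Phi(Z)$ in $\mathcal D'$. Off $J$, the term $\Phi(\hat Z)\eta'(\hat w/\varepsilon)\varepsilon^{-1}\hat w\,\mu$ tends to zero by dominated convergence. On $J$,
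$$[\eta_\varepsilon\Phi(Z)]=\eta_\varepsilon^-[\Phi(Z)]+\Phi(Z^+)[\eta_\varepsilon],\qquad|[\eta_\varepsilon]|\le Cj_w.$$
By (2.8) and (3.8), dominated convergence applies there too. Thus
$$\mathcal L_\Phi(Z)=\overline{\Phi'}(Z)\cdot\Lambda-\Phi(Z^+)\,\mathcal H\llcorner(J\cap\{w^+=0\}).$$
This is a finite measure. By (2.6), its restriction to $J$ must be $[\Phi(Z)]\mathcal H=\overline{\Phi'}(Z)\cdot\Lambda$. The last term therefore vanishes for every such $\Phi$, which completes (3.6). Finally, (2.7) and (3.8) extend the formula to $\mathcal T$. $\square$

Taking $\Phi=|y-y'|^2$, we obtain
$$\|y-y'\|_{L^\infty(L^2)}+\|y-y'\|_{\mathcal V}+\|\hat y-\hat y'\|_{L^2_\mu}\le C\|f-f'\|_{\mathcal V'}.\tag{3.9}$$
This proves uniqueness. Since zero solves the problem for $f=0$, we also get
$$|\mathcal L_\Phi(Z)|(\mathbb R^{N+1})\le C(1+\|f\|^2+\|f'\|^2)\|\Phi''\|_\infty\qquad\forall\,\Phi\in\mathcal T.\tag{3.10}$$
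Let $e$ be the time marginal of $(|\nabla y|^2+|g|^2)dz+|\hat y|^2\mu$. For $\Phi\in\mathcal T$ and $\varphi\in C_c^\infty(\mathbb R^N)$, Lemma 3.8 and Poincaré's inequality give
$$\Big|\frac d{dt}\int\Phi(y)\varphi\,dx\Big|\le C_\varphi\|\Phi''\|_\infty\,e.\tag{3.11}$$
None of these constants depends on the design.

**Lemma 3.9.** *A solution has strong essential limits $y(t\pm)$ in $L^2$ at every $t$. They coincide if $t\notin\mathcal N_w$.*

**Proof.** By (3.11), $\int\Phi(y)\varphi\,dx$ has one-sided limits, which agree for $t\notin\mathcal N_w$. For bounded $\Phi\in\mathcal T$, averaging over $Q_r^\pm(x,t)$ and using (P2) identifies them as $\int\Phi(y^\pm(x,t))\varphi\,dx$.

For $\Phi_R=(1-\chi_0(y/R))|y|^2$, Lemma 3.8 and dominated convergence show that the total variation of $t\mapsto\int\Phi_R(y)\,dx$ tends to zero as $R\to\infty$. This function vanishes for $t<0$, so the functions $|y(t)|^2$ are equi-integrable. The identification therefore extends to $\Phi(y)=y$ and $\Phi(y)=|y|^2$. Weak convergence and convergence of norms give the result. $\square$

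**Lemma 3.10.** *Let $(V_n,S_n)$ be pairs such that, in $L^2(Q)$, $V_n\to V$, $\nabla V_n\rightharpoonup\nabla V$ and $S_n\rightharpoonup S$. Assume that $|\partial_tV_n-\operatorname{div}S_n|(Q)$ is bounded. Then there are $\varepsilon_n\to0$ and $\theta_n:Q\to[0,1]$, with $\theta_n\to1$ in measure and $\theta_n=0$ on $\{|V_n-V|\ge\varepsilon_n\}$, such that*
$$\theta_n\,\chi(V)\,BS_n:\nabla V_n\to\chi(V)\,BS:\nabla V\quad\text{in }\mathcal D'(Q)$$
*for every symmetric matrix $B$ and every $\chi\in C_c^\infty(\mathbb R^p)$.*

**Proof.** Take logarithmic cut-offs $\vartheta_\varepsilon\in C_c^\infty(B_\varepsilon;[0,1])$, equal to $1$ near zero, with $|s||\vartheta_\varepsilon'|+|s|^2|\vartheta_\varepsilon''|\le\varepsilon$. Apply (2.3) to $(V_n-V,V)$ and
$$\Theta(s,v)=\tfrac12\chi(v)\vartheta_\varepsilon(s)\,Bs\cdot s.$$
Both $\Theta$ and $\Theta'$ are $O(\varepsilon)$. The Hessian is $\chi\vartheta_\varepsilon B$ in the $s$-block, up to an error $O(\varepsilon)$ in all blocks. Hence, uniformly in $n$,
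$$\Big|\int\varphi\,\chi(V)\vartheta_\varepsilon(V_n-V)\,B(S_n-S):\nabla(V_n-V)\Big|\le C_{\varphi,\chi,B}\,\varepsilon.$$
Choose $\varepsilon_n\to0$ so slowly that $\theta_n=\vartheta_{\varepsilon_n}(V_n-V)\to1$ in measure, and expand the product. Each cross term pairs a weakly convergent sequence with a strongly convergent one. $\square$

**Proof of Theorem 3.4.** The assertions on a single design follow from (3.9) and Lemma 3.9.

*Step 1: compactness.* Fix a countable dense $\mathbb Q$-subspace $\mathcal F\subset\mathcal V'$. For each $f$, let $y_n$ be the solution for $(a_n,F_n,w_n)$, and let $\bar y_n$ be the solution for $a_n$ in the whole of $Q$. By (3.9), (3.10) and [18], $I_\delta(y_n)$ is relatively compact in $L^2$ for each $\delta$. Hence so is $y_n$. Along a subsequence, $w_n\to w\in\mathcal K$ and, in $L^2(Q)$,
$$y_n\to y,\quad a_n(\nabla y_n)\rightharpoonup\tau,\qquad\bar y_n\to\bar y,\quad a_n(\nabla\bar y_n)\rightharpoonup\bar\tau,$$
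with weak convergence of all gradients. We obtain this first for $f\in\mathcal F$, and then for all $f$ by uniform Lipschitz dependence on the data.

The integrand of $h_\varepsilon$ is nonnegative, lower semicontinuous, and convex in the gradients. So (3.3) passes to the limit, and (3.2) follows. On $\{w=0\}$ we have $1_{\{w_n<\varepsilon\}}\to1$ in measure, whence
$$\int_{\{w=0\}}|\tau|^2\le k^2\liminf_n h_\varepsilon(y_n,w_n).$$
By (3.3), the right side tends to zero with $\varepsilon$. Thus $y$, $\nabla y$ and $\tau$ vanish a.e. on $\{w=0\}$.

*Step 2: the flux.* For two data $f,f'$, put
$$Z_n=(w_n,y_n,y_n'),\qquad\Sigma_n=(\nabla w_n,a_n(\nabla y_n),a_n(\nabla y_n')),$$
with limits $Z,\Sigma$. The flux of $Z_n$ is $\Sigma_n+(0,g,g')$. Given $\chi\in C_c^\infty((0,\infty)\times\mathbb R^{2M})$, choose $P$ in (3.7) so that $\operatorname{supp}\chi\subset\{w>\delta,\ |y|,|y'|<R\}$. By (3.10), Lemma 3.10 applies to $P(Z_n)$. For large $n$, $P$ is the identity near $Z_n$ and $Z$ wherever $\theta_n\chi(Z)\ne0$. The terms with $g,g'$ converge separately. Therefore
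$$\theta_n\chi(Z)B\Sigma_n:\nabla Z_n\to\chi(Z)B\Sigma:\nabla Z\quad\text{in }\mathcal D'(Q).\tag{3.12}$$
Let $B$ be the Hessian of $\frac12|y-y'|^2$. By (2.1) and weak lower semicontinuity,
$$|\tau-\tau'+\nabla(y-y')|^2\le k(\tau-\tau'):\nabla(y-y')\quad\text{a.e. on }\{w>0\}.$$

The same argument compares $(\nabla y,\tau)$ with $(\nabla\bar y',\bar\tau')$ on $\{w>0\}$, if the last component in (3.7) is left untruncated. Lemma 3.10, applied directly, compares $(\nabla\bar y,\bar\tau)$ with $(\nabla\bar y',\bar\tau')$ on all of $Q$. On $\{w=0\}$ we have $(\nabla y,\tau)=(0,0)$, which is the barred pair for $f=0$. Hence all these pairs satisfy (2.1) two by two a.e. in $Q$.

Remark 2.2 gives a field $a$ with $\tau=a(\nabla y)$ and $\bar\tau=a(\nabla\bar y)$ for $f\in\mathcal F$, and by continuity for all $f$. In particular, $a_n$ H-converges to $a$.

*Step 3: the measure term.* For $\Phi\in\mathcal T$, the first two terms of $\mathcal L_\Phi(Z_n)$ converge in $\mathcal D'$, and the third is bounded in $L^1$ by $C\|\Phi''\|_\infty$. By (3.10), Lemma 2.4 applies to $Z$. It provides traces and a measure $\Lambda$. The choice $\Phi=w^2$ shows that, on $D$,
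$$\Lambda=(dz-\nu,-\lambda,-\lambda')$$
for some vector measures $\lambda,\lambda'$. The choice $\Phi=wy$ gives $\mathcal L_{wy}=\hat y(dz-\nu)-\hat w\lambda$ on $D$, so $\lambda$ depends only on $f$.

For $\zeta\in\mathbb R^M$ and $v=y-y'$, consider the quadratic form
$$q=\tfrac k2|v|^2-2w\,\zeta\cdot v+\tfrac12|\zeta|^2w^2,$$
and let $B=q''$. Put $v_n=y_n-y'_n$, $b_n=a_n(\nabla y_n)-a_n(\nabla y_n')$ and $c_n=F_n(\hat y_n)-F_n(\hat y_n')$. Condition (2.1) gives
$$B\Sigma_n:\nabla Z_n\ge|b_n+\nabla v_n-\zeta\otimes\nabla w_n|^2\ge0,$$
$$q'(\hat Z_n)\cdot(\hat w_n,F_n(\hat y_n),F_n(\hat y_n'))\ge|c_n+\hat v_n-\hat w_n\zeta|^2\ge0.$$
Since $\overline{q'}(Z_n)=q'(\hat Z_n)$, the second inequality and Lemma 3.8 give $\mathcal L_q(Z_n)\le\partial_wq(Z_n)\,dz$. By the first inequality, we can bound $B\Sigma_n:\nabla Z_n$ from below using (3.12), with cut-offs exhausting $Q\cap\{w>0\}$. As $\nabla Z=0$ a.e. outside that set,
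$$\liminf\int\varphi\,B\Sigma_n:\nabla Z_n\ge\int\varphi\,B\Sigma:\nabla Z\qquad(0\le\varphi\in C_c^\infty(\mathbb R^{N+1})).$$
The other terms of $\mathcal L_q(Z_n)$ converge. Hence
$$\mathcal L_q(Z)\le\partial_wq(Z)\,dz\quad\text{in }\mathbb R^{N+1}.\tag{3.13}$$
On $D$ this reads
$$k\hat v\cdot(\lambda-\lambda')-2\zeta\cdot\big(\hat w(\lambda-\lambda')+\hat v\nu\big)+|\zeta|^2\hat w\nu\ge0.$$

Write this inequality for densities with respect to a common measure. Outside one null set, it holds for all rational $\zeta$, and so for all $\zeta$. Where the density of $\nu$ vanishes, the left side is affine in $\zeta$, so the density of $\lambda-\lambda'$ vanishes too. Taking $f'=0$, we find $\lambda=\ell\mu$ for some Borel function $\ell$. For general $f'$, the choice $\zeta=(\ell-\ell'+\hat v)/\hat w$ then gives
$$|\ell-\ell'+\hat y-\hat y'|^2\le k(\ell-\ell')\cdot(\hat y-\hat y')\quad\mu\text{-a.e.}\tag{3.14}$$

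By (3.13) with $\zeta=0$, the measure $\mathcal L_{|v|^2}$ is nonpositive. Therefore
$$\int(\ell-\ell')\cdot\hat v\,d\mu\le-\int(\tau-\tau'+g-g'):\nabla v\,dz\le C\|f-f'\|^2.$$
With (3.14), this shows that $\hat y$ and $\ell$ belong to $L^2_\mu$ and depend continuously on $f$. Remark 2.2 gives a field $F$ with $\ell=F(\hat y)$ for $f\in\mathcal F$, and then for all $f$. So (3.1) holds, and $(a,F,w)\in\mathcal R_k$.

In the linear case, Lemma 3.8 and uniqueness show that $y_n$ is linear in $f$. The same is then true of all the limits, and Remark 2.2 gives linear $a$ and $F$.

*Step 4: fixed times.* It is enough to show that $y_n(t_n\pm)\to y(t)$ whenever $t_n\to t$ and $y$ is continuous at $t$, along any subsequence. We may assume $y_n(s)\to y(s)$ in $L^2$ for a.e. $s$. Choose two such times $s<t<s'$ at which all the solutions are continuous. Lemma 3.8 with $\Phi=|y|^2$ bounds the measures in (3.11) by
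$$e_n((s,s'))\le k\big(\|y_n(s)\|_2^2-\|y_n(s')\|_2^2\big)+C\int_s^{s'}\|g\|_2^2\,dt.$$
Hence $\limsup_ne_n((s,s'))\to0$ as $s,s'\to t$. By (3.11),
$$\int\Phi(y_n(t_n\pm))\varphi\,dx\to\int\Phi(y(t))\varphi\,dx\qquad\forall\,\Phi\in\mathcal T.$$
The choice $\Phi=|y|^2$ gives convergence of norms. The choice $\Phi=I_\delta$, with $\delta\to0$, gives weak convergence. $\square$

**Proof of Proposition 3.5.** By the maximum principle for the heat equation, the function $w$ of a step domain increases with the domain. Each member of one exhaustion is eventually contained in the members of any other. So $w_n$ converges to a limit $w=w_O$ independent of the exhaustion. Moreover $\nu_n\to\nu$ vaguely, and $\nu(O)=0$.

For $w'\in\mathcal K$, apply Proposition 2.3 to $ww'$. Since $[w]Hw'=[w][w']\mathcal H=[w']Hw$, we get
$$\int w^-d\nu'+\int w'^+d\nu=\int(w+w'-2\nabla w\cdot\nabla w')\,dz.$$
For $w'=w_n$ the second integral vanishes, because $w_n$ has compact support in $O$. Comparing with $w'=w$, we find
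$$\lim\int w^-d\nu_n=\int w^-d\nu+\int w^+d\nu.$$
By (2.5), $w^-$ agrees q.e. with $(\Gamma*Hw)_+$. This function is bounded, compactly supported and upper semicontinuous, since $Hw=1_{\overline Q}\,dz-\nu\llcorner\overline Q$. The limit is therefore at most $\int w^-d\nu$. We conclude that $w^+=0$ $\mu$-a.e.

Let $(a,F,w)$ be any subsequential limit given by Theorem 3.4. By (3.6), its solutions satisfy $y^+=0$ and $-y^-=-2F(\hat y)$, that is $F(\hat y)=\hat y$, $\mu$-a.e. So $F$ can be replaced by $\mathrm{id}$. Uniqueness gives convergence of the whole sequence. $\square$

**Proof of Corollary 3.6.** Extend the problems to $(0,T+1)$, keeping the measures and taking $a_n=F_n=\mathrm{id}$ and $f=0$ after $T$. Each $w_n$ is the time integral of an orbit of a contraction semigroup. It is therefore $|\Omega|^{1/2}$-Lipschitz on $(-\infty,T+1)$ with values in $L^2$. The same holds for any limit $w$, so $\mathcal N_w\cap[0,T]=\emptyset$ by (2.8). Apply Theorem 3.4 with $I=[0,T]$. $\square$

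## 4. Existence of solutions for optimal design problems

Fix $f\in\mathcal V'$. For a nonempty set $\mathcal E\subset\mathcal R_k$ and a real cost $\mathcal J$, consider
$$\min\{\mathcal J(y):\ y\text{ solves (1.2) for some }(a,F,w)\in\mathcal E\}.\tag{4.1}$$
By Proposition 3.5, this includes the choice of a time-dependent material together with an open set $O\subset Q$.

We say that designs converge if properties 1 and 2 of Theorem 3.4 hold. Property 3 then follows from Step 4 of its proof. By (3.9), countably many data suffice, so this convergence comes from a pseudometric. As in [5], we denote the closure of $\mathcal E$ by $C_H(\mathcal E)$.

**Theorem 4.1.** *Assume that $\mathcal J$ is sequentially lower semicontinuous on the states of $C_H(\mathcal E)$, for the convergence of $y_n$ described in properties 2 and 3. Then (4.1), with $\mathcal E$ replaced by $C_H(\mathcal E)$, has a solution. If $\mathcal J$ is continuous in the same sense, the minimum equals the infimum over $\mathcal E$, and every minimizing sequence in $\mathcal E$ has a subsequence converging to a minimizer.*

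**Proof.** By Theorem 3.4, $C_H(\mathcal E)$ is compact, and the cost is a lower semicontinuous function of the design. In the second case it is continuous, and $\mathcal E$ is dense. $\square$

The cost $\int_Q|y-y_d|^2$ is continuous, and $\int_Q|\nabla(y-y_d)|^2$ is lower semicontinuous. The volume constraint $|\{w>0\}|\le c$ defines a closed set.

Costs at fixed times are allowed when the shape is at rest near those times. Suppose that $\mathcal E$ consists of step problems with no partition point in a fixed open interval $I\subset(0,T)$. By the smoothing estimate for self-adjoint semigroups, the functions $w$ are uniformly Lipschitz on compact subintervals of $I$, with values in $L^2$. Hence $\mathcal N_w\cap I=\emptyset$ throughout $C_H(\mathcal E)$. It follows that $\max_{t\in I'}\|y(t)-y_d\|_2^2$ is a continuous cost for each nonempty compact $I'\subset I$.

We do not give an explicit description of $\mathcal R_k$ for general $k$. For the heat operator, which corresponds to $\mathcal M_4=\{\mathrm{id}\}$, every element of $\mathcal K$ occurs.

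**Proposition 4.2.** *For $a=\mathrm{id}$, the closure of the set of step domains is $\mathcal R_4=\{(\mathrm{id},\mathrm{id},w):w\in\mathcal K\}$.*

**Proof.** By Theorem 3.4 with $k=4$, it suffices to show that the functions of step domains are dense in $\mathcal K$ for the $L^2$ norm.

Given $w\in\mathcal K$, solve $Hv_\varepsilon+\varepsilon^{-1}(v_\varepsilon-w)_+=1$ in $Q$ with zero initial and boundary values. Since $w$ is a subsolution, $w\le v_\varepsilon\le T$. Then $\varepsilon^{-1}(v_\varepsilon-w)=1-Hv_\varepsilon$ is bounded in $L^1_{loc}(Q)$, so $v_\varepsilon\to w$ in $L^2(Q)$. Each $v_\varepsilon$ solves $Hv+Wv=1$ for a bounded potential $W\ge0$. By bounded a.e. approximation, we may take $W$ piecewise constant in time.

By the Trotter and Duhamel formulas, this solution is a limit of functions which solve $Hv=1$ except at finitely many times, at which they are multiplied by functions $\theta_i:\Omega\to[0,1]$. Each $\theta_i$ is a weak-$*$ limit of characteristic functions of open subsets of $\Omega$. We insert these sets as sections on short time intervals, as in Remark 3.7. The heat semigroup in $\Omega$ is compact, so the states converge strongly at each later time before the next insertion. Induction over the finitely many times ends the proof. $\square$
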